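\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,tcolorbox,parskip}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}
\newcommand{\poly}{\mathsf{poly}}
\newcommand{\id}{\mathbb{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\W}{\mathsf{W}}
\newcommand{\cell}{\mathsf{c}}
\newcommand{\eps}{\varepsilon}

\title{Learning mixtures of quantum Gibbs states at any temperature}
\author{Claude}
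\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a polynomial-time algorithm for learning a mixture of constantly many quantum Gibbs states. Let $\rho=\sum_{i=1}^k w_i\rho_i$, where the $\rho_i$ are Gibbs states of unknown, noncommuting, finite-range Hamiltonians on $n$ qubits in $\mathbb Z^D$, at any constant temperature. From unlabeled copies of $\rho$, in time $(n/\eps)^{\poly(k)}$, we recover the distribution over Hamiltonians to transportation distance $\eps$ on all but $\poly(k)\log^D(1/\eps)$ coefficients. We assume no separation, no lower bound on the weights and no decay of correlations. Some exceptional coefficients are unavoidable, and so is an exponent that grows with $k$.

If every two Hamiltonians differ by $1/\poly(n)$ in polylogarithmically many coefficients and the weights are at least $1/\poly(n)$, we recover every coefficient and learn every component in trace distance. The components may be almost indistinguishable from one another. Our main tool is an operator identity that produces a local observable which acts, in a Gibbs state, like a \emph{scalar} equal to one coefficient of the Hamiltonian, even when it is multiplied by an arbitrary distant operator. This takes the place of the conditional independence used to learn classical mixtures.
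\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

\textbf{\emph{Quantum inspiration.}} The Hamiltonian of a lattice system can be learned efficiently from its Gibbs state at every constant temperature~\cite{AAKS,HKT,BLMT,CAN}. These algorithms need all copies to come from the same Hamiltonian. If the source switches between a few unrecorded settings of its couplings or its temperature, the learner sees a mixture of Gibbs states. Such a mixture is in general not the Gibbs state of a local Hamiltonian.

For pure states there is a general way to pass from a class to combinations of its members. Arunachalam and Dutt~\cite{AD} turn a weak agnostic learner for a class into a tomography algorithm for superpositions of bounded extent. For stabilizer states this now runs in polynomial time~\cite{ADGG}. They ask whether anything similar holds for mixed states, and name mixtures of Gibbs states as the target~\cite[Section~1.4]{AD}. Their method prepares the components found so far and coherently removes them from the input. Gibbs states have extensive entropy, and at low temperature no efficient way is known to prepare them or to compute their marginals. So one cannot even compare a proposed answer with the data in the obvious way. We address their question.

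\begin{quote}\centering
\emph{Can the Hamiltonians in a mixture of Gibbs states be learned efficiently\\ from unlabeled copies, at any temperature?}
\end{quote}

\textbf{\emph{Classical inspiration.}} Mixtures of constantly many Gaussians~\cite{MV} or product distributions~\cite{FOS,CM} are learnable in polynomial time. For graphical models, the known approach conditions on the neighbors of a few well-separated vertices~\cite{AHHK,GMRS}. The Markov property then leaves a mixture of product distributions. This step fails for noncommuting Hamiltonians, since measuring the neighbors of a qubit does not decouple it from the rest of the system. We show that a weaker, linear form of decoupling survives, and that it is enough.

\subsection{Main results}

Fix a dimension $D$, a range $R\ge1$ and an inverse temperature $\beta>0$. All implicit constants, including the degrees of polynomials, may depend on $D,R,\beta$ and on nothing else.

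\begin{tcolorbox}
\begin{definition}[Gibbs mixture]\label{def:model}
\emph{Place qubits on a known set $\Lambda\subset\mathbb Z^D$ of size $n$. Let $(P_a)_{a\in\cT}$ be the non-identity Pauli strings whose support has $\ell_\infty$-diameter at most $R$. We call $a\in\cT$ a \emph{term}. For $\theta\in\Theta=[-1,1]^{\cT}$ put
$$H_\theta=\beta\sum_{a\in\cT}\theta_aP_a,\qquad \rho_\theta=e^{-H_\theta}/\Tr e^{-H_\theta}.$$
A \emph{$k$-mixture} is a state $\rho=\sum_{i=1}^kw_i\rho_{\theta^i}$, where $w$ is a probability vector. Its \emph{mixing distribution} $\pi$ puts mass $w_i$ on $\theta^i$.}
\end{definition}
\end{tcolorbox}

Rescaling $\theta^i$ lets each component have its own inverse temperature, up to $\beta$. As is usual for mixtures without separation (see, e.g.,~\cite{RSS}), we measure error by transportation distance. For $Z\subseteq\cT$ let
$$\W_{\setminus Z}(\pi,\widehat\pi)=\min\ \E\ \max_{a\notin Z}|\theta_a-\widehat\theta_a|,$$
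where the minimum is over couplings of $\theta\sim\pi$ and $\widehat\theta\sim\widehat\pi$. Our main theorem holds for every $k$-mixture.

\begin{theorem}[Unmixing]\label{thm:main}
Let $k\geq1$ and $\eps,\delta\in(0,1/2)$. There is an algorithm that, given copies of a $k$-mixture with mixing distribution $\pi$, outputs a distribution $\widehat\pi$ on $k$ points of $\Theta$ with the following property. With probability at least $1-\delta$,
$$\W_{\setminus Z}(\pi,\widehat\pi)\le\eps\quad\text{for some $Z\subseteq\cT$ with}\quad |Z|\le\poly(k)\log^D(1/\eps).$$
The algorithm measures one copy at a time. Its sample and time complexity are $(n/\eps)^{\poly(k)}\log(1/\delta)$.
\end{theorem}

The bound on $|Z|$ does not depend on $n$. In Section~\ref{sec:lower} we show that no algorithm can guarantee $|Z|\le k-2$, and that $\widetilde\Omega(\eps^{-(2k-1)})$ copies are necessary for fixed $k$. A mild separation condition removes the exceptional set. Call the mixture \emph{$(\Delta,s)$-separated} if for all $i\ne j$ there are at least $s$ terms $a$ with $|\theta^i_a-\theta^j_a|\ge\Delta$.

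\begin{theorem}[Full recovery]\label{thm:sep}
Let $\eps,\delta,\Delta,w_{\min}\in(0,1/2)$. There is $s=\poly(k)\log^D(1/(\eps\Delta w_{\min}))$ such that the following holds. Given copies of a $(\Delta,s)$-separated $k$-mixture with all $w_i\ge w_{\min}$, one can estimate all of the numbers
$$w_i,\qquad\theta^i_a,\qquad\Tr(\rho_{\theta^i}P_a)\qquad(i\in[k],\ a\in\cT)$$
to error $\eps$, up to one permutation of $[k]$, with probability at least $1-\delta$. The sample and time complexity are $(n/(\eps\Delta w_{\min}))^{\poly(k)}\log(1/\delta)$.
\end{theorem}

This is not a clustering result. It covers Hamiltonians whose coefficients all agree to within $n^{-2}$. The components are then at trace distance $O(1/n)$, and a copy carries almost no information about its label.

\paragraph{Prior work.} For $k=1$, sample efficiency is due to~\cite{AAKS}, efficient learning at high temperature to~\cite{HKT}, and polynomial time at all temperatures to~\cite{BLMT}. Chen, Anshu and Nguyen~\cite{CAN} gave a local and nearly optimal algorithm on lattices. Recent work extends this to metastable states~\cite{WYC,Ber,Yang}. In all these results the input satisfies detailed balance, exactly or approximately, for a single Hamiltonian. We know of no earlier efficient algorithm that recovers the components of a mixture of two noncommuting Gibbs states.

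The closest techniques are those of~\cite{CAN}. From them we take observables built from the KMS condition and two trial Hamiltonians, the frequency cutoff (see also~\cite{CR}), and the idea of halving the error by searching a bounded neighborhood. Their analysis bounds a positive quadratic form in the true Gibbs state. We need an operator identity, because our observables are multiplied together and evaluated in the wrong components as well as the right one. Our identity adapts the periodicity argument behind the uniqueness of the modular group~\cite{Tak}. Guessing a few coordinates of every component is an idea from~\cite{FOS}. The order in which we refine components is suggested by the Weierstrass--Durand--Kerner root-finding iteration~\cite{Ker}, and our last step is a Scheff\'e-type tournament~\cite{DL}.

\subsection{Technical overview}

\paragraph{High-level idea.} For a term $a$ and trial vectors $p,q\in\Theta$ we construct a local operator $T_a(p,q)$, which we call a \emph{probe}. For every operator $G$ supported far from $a$,
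\begin{equation}\label{eq:informal}
\Tr\big(\rho_p\,T_a(p,q)\,G\big)\approx0,\qquad \Tr\big(\rho_q\,T_a(p,q)\,G\big)\approx(q_a-p_a)\Tr(\rho_qG).
\end{equation}
Both relations hold even when the states have long-range order. A probe is a noncommutative relative of the interaction screening statistic~\cite{VMLC}. If we knew the components, a product of $k-1$ distant probes would act as a Lagrange interpolation polynomial, equal to $1$ on one component and $0$ on the others. We call such a product a \emph{filter}. The algorithm learns the components and their filters together, in two stages.

\paragraph{\emph{Stage 1: List learning.}} We keep an estimate $p^j$ of each $\theta^j$, with an error bound $\eta_j$. Let $d_{lj}$ be the distance from $\theta^l$ to $\theta^j$. In a product of probes that annihilate $p^1,\dots,p^k$, component $l$ contributes at most about
$$S_l=w_l\prod_{j}(d_{lj}+\eta_j).$$
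We show that the error of the component with the largest $S_l$ can always be halved. Repeating this makes every $S_l$ small. The procedure needs $\poly(k)\log(n/\eps)$ bits of advice, and trying all advice strings gives a list of candidates.

\paragraph{\emph{Why relative error?}} A probe with error $1/\poly(n)$ depends on about $\log^Dn$ unknown coefficients, and guessing them takes quasipolynomial time. In our construction the error in the second relation of~\eqref{eq:informal} is a small multiple of the \emph{local distance between $p$ and $q$}. So each halving step needs guesses only within a radius that is independent of $n$ and $\eps$. The current estimates are good enough farther out.

\paragraph{\emph{The finer details.}} The factors of a filter must be far from each other and from the coefficient being learned. So each distance $d_{ij}$ must be visible at many places. This fails in the $\ell_\infty$ norm, for instance when two Hamiltonians differ greatly at one site and slightly elsewhere. Duality for the assignment problem shows that it holds for all pairs at once after we down-weight $O(k^3)$ small cubes. These cubes are the source of the exceptional set.

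\paragraph{\emph{Stage 2: Selection.}} We cannot compute the marginals of a candidate. However, \eqref{eq:informal} lets a candidate predict the expectation of a filter with no such computation. For any two candidates that are far apart we build a filter on which their predictions differ, and we measure it.

\subsection{Utility of unmixing}

Parameter recovery gives tomography in trace distance, with a mixture of Gibbs states as the hypothesis. For fixed $k$, Section~\ref{sec:app} obtains polynomial-time tomography in three settings: separated mixtures, arbitrary mixtures after an inverse-polynomial random perturbation of the coefficients, and mixtures of translation-invariant Hamiltonians. The first two assume inverse-polynomial weights. The third needs no assumption on the separation or the weights.

\subsection{Discussion and open questions}

\begin{enumerate}
\item \emph{Tomography without separation.} We do not obtain a trace-distance guarantee for every $k$-mixture. The missing case has components that differ substantially in only a few coefficients. At low temperature those coefficients can affect the relative weights of macroscopic phases, so Theorem~\ref{thm:main} alone does not determine the state. Is this case hard?
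\item \emph{Other geometries.} We use that balls in $\mathbb Z^D$ have polynomial volume. Does Theorem~\ref{thm:sep} hold on every graph of bounded degree?
\item \emph{The exponent.} We have not optimized the polynomial in $k$, and its coefficients depend on $\beta$. Can the exponent be made $O(k)$, uniformly in $\beta$?
\end{enumerate}

\section{Preliminaries}

We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_1$ for the trace norm. The letter $C$ denotes a constant that may change between occurrences. For each term $a$ fix a site $x_a$ in the support of $P_a$, and put $\dist(a,b)=\|x_a-x_b\|_\infty$. There are $m=|\cT|=\Theta(n)$ terms, and $O((r+1)^D)$ of them lie within distance $r$ of a given one.

\subsection{Gibbs states and dynamics}

For $p\in\Theta$ and $z\in\mathbb C$ write $X^p(z)=e^{izH_p}Xe^{-izH_p}$. A dot denotes the derivative in $z$. Cyclicity of the trace gives the KMS identity
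\begin{equation}\label{eq:kms}
\Tr(\rho_pXY)=\Tr\big(\rho_pY\,X^p(i)\big).
\end{equation}

\begin{fact}[Lieb--Robinson bound~\cite{LR,NS}]\label{fact:lr}
There are constants $C$ and $v\ge1$ such that, for all $p\in\Theta$, all real $t$, all terms $a,b$ and all $X$ supported within distance $2R$ of $x_a$,
$$\|[P_b,X^p(t)]\|\le C\|X\|\min\{1,e^{v|t|-\dist(a,b)}\}.$$
\end{fact}

\begin{fact}\label{fact:lip}
$\|\rho_p-\rho_q\|_1\le\beta m\|p-q\|_\infty$.
\end{fact}
\begin{proof}
By Pinsker's inequality, $\|\rho_p-\rho_q\|_1^2$ is at most the sum of the two relative entropies. That sum is $\Tr((\rho_p-\rho_q)(H_q-H_p))\le\|\rho_p-\rho_q\|_1\|H_q-H_p\|$.
\end{proof}

\begin{fact}\label{fact:kernel}
Let $g(t)=\frac\pi2\operatorname{sech}^2(\pi t)$. If $\Phi(z)$ is a finite sum of matrices times exponentials $e^{i\omega z}$ with $\omega$ real, then
$$\dot\Phi(0)=i\int_{\mathbb R}g(t)\big(\Phi(t-i/2)-\Phi(t+i/2)\big)\,dt.$$
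\end{fact}
\begin{proof}
For $\Phi(z)=e^{i\omega z}$ this follows from $\int g(t)e^{i\omega t}dt=\omega/(2\sinh(\omega/2))$.
\end{proof}

\subsection{Norms on coefficients}

Put $\mu=1/(3v)$. For a term $a$ and a function $\nu:\cT\to(0,1]$, define
$$\|u\|_a=\max_b\,e^{-2\mu\dist(a,b)}|u_b|,\qquad\|u\|_\nu=\max_b\,\nu(b)|u_b|.$$
Let $\W_\nu$ be the transportation distance for the norm $\|\cdot\|_\nu$. If $\nu(a)\le e^{2\mu\dist(a,b)}\nu(b)$ for all $a,b$, then
\begin{equation}\label{eq:compare}
\nu(a)\|u\|_a\le\|u\|_\nu.
\end{equation}

\subsection{Weighted matchings}

We use Egerv\'ary's theorem~\cite[Theorem~17.1]{Sch}, stated together with complementary slackness.

\begin{fact}\label{fact:eg}
Every bipartite graph with nonnegative integer edge weights $c_{uv}$ has a matching and nonnegative integers $y_u$ on its vertices with these properties: $y_u+y_v\ge c_{uv}$ on every edge, equality holds on matched edges, and $y_u=0$ on unmatched vertices.
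\end{fact}

\section{Algorithmic unmixing theorem}

This section proves Theorem~\ref{thm:main}. We first construct probes and show how to measure them. We then choose the norm in which we work, and give the two stages of the algorithm.

\subsection{Probes and their implementation}

Let $L\ge R$ be an integer, and let $\cB_a$ be the set of qubits within distance $L$ of $x_a$.

\begin{theorem}[Probes]\label{thm:probe}
For every accuracy $\gamma\in(0,1/2]$ there is $K=K(\gamma)=\gamma^{-C}$ such that the following holds. For every term $a$ and all $p,q\in\Theta$ there is an operator $T=T_a(p,q)$ on $\cB_a$ with $\|T\|\le K$. For every $\theta\in\Theta$ it has a \emph{response} $T[\theta]$, an operator on $\cB_a$, such that:
\begin{enumerate}[$(i)$]
\item $\big|\Tr\big(\rho_\theta(T-T[\theta])G\big)\big|\le Ke^{-2\mu L}\|G\|$ for every $G$ supported outside $\cB_a$;
\item $\big\|T[\theta]-(\theta_a-p_a)\id\big\|\le\min\big\{K\|\theta-p\|_a,\ \gamma\|\theta-p\|_a+K\|\theta-q\|_a\big\}$.
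\end{enumerate}
\end{theorem}

Probes need not be Hermitian. Responses appear only in the analysis.

\subsubsection{Smoothed dynamics}

Fix $a$. Below, $O$ is a phase times a Pauli string supported within distance $R$ of $x_a$.

\begin{lemma}\label{lem:dyn}
There is a constant $c\in(0,1/2]$ such that, whenever $z$ is real or $|z|\le c$,
$$\|O^p(z)\|,\ \|\dot O^p(z)\|\le C,\qquad\|O^p(z)-O^q(z)\|,\ \|\dot O^p(z)-\dot O^q(z)\|\le Ce^{|z|}\|p-q\|_a.$$
\end{lemma}
\begin{proof}
The $r$th Taylor coefficient of $O^p(z)$ is
$$\frac{(i\beta)^r}{r!}\sum_{b_1,\dots,b_r}p_{b_1}\cdots p_{b_r}\,[P_{b_r},\dots,[P_{b_1},O]\dots].$$
In a nonzero summand, each $P_{b_j}$ overlaps $O$ or an earlier term. So there are at most $C^rr!$ such summands, and in each of them $\dist(a,b_j)\le2rR$ for all $j$. Replacing $p$ by $q$ changes the monomial by at most $re^{4\mu rR}\|p-q\|_a$. Hence the coefficient has norm at most $C^r$, and it changes by at most $C^r\|p-q\|_a$. All four bounds follow on a small enough disc.

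For real $t$, let $X$ be supported within distance $2R$ of $x_a$. Since $3\mu\le1$, we have $\min\{1,e^y\}\le e^{3\mu y}$ for all real $y$. Fact~\ref{fact:lr} thus gives $\|[P_b,X^q(t)]\|\le C\|X\|e^{|t|-3\mu\dist(a,b)}$. By Duhamel's formula,
$$\|X^p(t)-X^q(t)\|\le C\|X\|e^{|t|}\sum_b|p_b-q_b|e^{-3\mu\dist(a,b)}\le C\|X\|e^{|t|}\|p-q\|_a,$$
because $\sum_be^{-\mu\dist(a,b)}=O(1)$. Taking $X=O$ handles $O^p$. For the derivative, $\dot O^p(t)=X^p(t)$ with $X=i[H_p,O]$. This $X$ has norm $O(1)$, and it changes by $O(\|p-q\|_a)$ when $p$ is replaced by $q$.
\end{proof}

The KMS identity involves imaginary times beyond this disc, so we cut off high frequencies. For $\Omega\ge1$ define
$$f(z)=\frac{\sin\Omega z}{\pi z}\,e^{-\Omega z^2},\qquad\widetilde O^p(z)=\int_{\mathbb R}f(t-z)\,O^p(t)\,dt.$$
Then $\widetilde O^p(z)=e^{izH_p}\widetilde O^p(0)e^{-izH_p}$. For real $z$ this is a change of variables, and both sides are entire. The value and derivative of $\widetilde O^p$ at $0$ are $\int fO^p$ and $\int f\dot O^p$.

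\begin{lemma}\label{lem:smooth}
\begin{enumerate}[$(i)$]
\item If $|\operatorname{Im}z|\le1/2$, then $\|\widetilde O^p(z)\|\le Ce^\Omega$ and $\|\widetilde O^p(z)-\widetilde O^q(z)\|\le Ce^{\Omega+|\operatorname{Re}z|}\|p-q\|_a$.
\item Let $h$ be an entire matrix-valued function with $\|h(z)\|\le h_0e^{|z|}$ whenever $z$ is real or $|z|\le c$. Then $\|\int_{\mathbb R}fh-h(0)\|\le Ce^{-c^2\Omega}h_0$.
\end{enumerate}
\end{lemma}
\begin{proof}
$(i)$ For $|y|\le1/2$ we have $|f(x+iy)|\le\frac\Omega\pi e^{3\Omega/4}e^{-x^2}\le e^\Omega e^{-x^2}$. Integrate this against the bounds of Lemma~\ref{lem:dyn}.

$(ii)$ For real $|t|\ge c$ we have $|f(t)|\le Ce^{-c^2\Omega}e^{-t^2}$, which handles that range. Let $\Gamma_+$ and $\Gamma_-$ be the upper and lower semicircles from $-c$ to $c$. Write $f=f_+-f_-$ with $f_\pm(z)=e^{\pm i\Omega z-\Omega z^2}/(2\pi iz)$. Move the segment $[-c,c]$ to $\Gamma_-$, and then move the $f_+$ part to $\Gamma_+$, crossing its pole. This gives
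$$\int_{-c}^cfh=h(0)+\int_{\Gamma_+}f_+h-\int_{\Gamma_-}f_-h.$$
At $z=x+iy\in\Gamma_\pm$ the numerator of $f_\pm$ has modulus $e^{-\Omega(|y|+x^2-y^2)}$. Since $|y|\le1/2$, this is at most $e^{-\Omega c^2}$.
\end{proof}

\subsubsection{Construction of probes}

For real $t$ write $O^p_\pm=\widetilde O^p(t\pm i/2)$, and define
$$N^p_{O,t}(Y)=O^p_-\,Y-Y\,O^p_+.$$
By~\eqref{eq:kms},
\begin{equation}\label{eq:null}
\Tr\big(\rho_pN^p_{O,t}(Y)\big)=0\qquad\text{for every operator }Y.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:probe}]
For $u\in\Theta$, let $\bar u$ be $u$ with all terms not supported in $\cB_a$ set to zero. Then $\bar u_a=u_a$, $\|\bar u-\bar u'\|_a\le\|u-u'\|_a$ and $\|u-\bar u\|_a\le Ce^{-2\mu L}$.

\emph{Definition.} Let $A$ be a one-qubit Pauli on $x_a$ that anticommutes with $P_a$. Let $Q$ be a uniformly random Pauli string on the qubits within distance $R$ of $x_a$, and put $B=QAP_a$. Define
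\begin{equation}\label{eq:T}
T=-\frac1{2\beta}\,\E_Q\int_{\mathbb R}g(t)\,N^{\bar p}_{A,t}\big(Q^{\bar q}_-B^{\bar q}_+\big)\,dt.
\end{equation}
It is supported on $\cB_a$, and $\|T\|\le Ce^{3\Omega}$.

\emph{An operator identity.} We compute $\E_Q\dot\Phi(0)$ in two ways, where
$$\Phi(z)=\widetilde B^{\bar q}(z)\,\big(\widetilde A^{\bar q}(z)-\widetilde A^{\bar p}(z)\big)\,\widetilde Q^{\bar q}(z).$$
Put $\zeta=e^{-c^2\Omega}$ and $V=[H_{\bar q}-H_{\bar p},A]$, so that $\|V\|\le C\|q-p\|_a$. Apply Lemma~\ref{lem:smooth}$(ii)$ to the functions in Lemma~\ref{lem:dyn}. At $z=0$, the middle factor of $\Phi$ is $O(\zeta\|q-p\|_a)$ and its derivative is $iV+O(\zeta\|q-p\|_a)$. The outer factors are $B+O(\zeta)$ and $Q+O(\zeta)$, and their derivatives are $O(1)$. Hence $\dot\Phi(0)=iBVQ+O(\zeta\|q-p\|_a)$.

Now $V=2\beta\sum_b(q_b-p_b)P_bA$, where $b$ ranges over the terms that anticommute with $A$. All of them are supported within distance $R$ of $x_a$. The average of $Q(AP_aP_bA)Q$ over $Q$ is $\id$ if $b=a$ and $0$ otherwise. Therefore
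\begin{equation}\label{eq:way1}
\E_Q\dot\Phi(0)=2i\beta(q_a-p_a)\id+O(\zeta\|q-p\|_a).
\end{equation}

For the second computation, move three factors around cyclically, one at a time. For $u\in\{\bar p,\bar q\}$,
\begin{equation}\label{eq:cyc}
B^{\bar q}_-A^u_-Q^{\bar q}_--B^{\bar q}_+A^u_+Q^{\bar q}_+
=N^{\bar q}_{B,t}\big(A^u_-Q^{\bar q}_-\big)+N^u_{A,t}\big(Q^{\bar q}_-B^{\bar q}_+\big)+N^{\bar q}_{Q,t}\big(B^{\bar q}_+A^u_+\big).
\end{equation}
The difference $\Phi(t-i/2)-\Phi(t+i/2)$ is the case $u=\bar q$ minus the case $u=\bar p$. Of the six resulting summands, five have the form $N^{\bar q}$, and the sixth is the one in~\eqref{eq:T}. Combining Fact~\ref{fact:kernel} with~\eqref{eq:way1}, we get two expressions for $T$:
\begin{equation}\label{eq:two}
T=\mathsf N_1^{\bar p}\qquad\text{and}\qquad T=(q_a-p_a)\id+E+\mathsf N_2^{\bar q},\qquad\|E\|\le C\zeta\|q-p\|_a.
\end{equation}
Here each $\mathsf N^u$ is a sum of at most five expressions $\E_Q\int g(t)N^u_{O,t}(Y_{Q,t})\,dt$. The operators $Y_{Q,t}$ are supported on $\cB_a$ and have norm at most $Ce^{2\Omega}$. We hold them fixed when we vary the superscript $u$.

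\emph{Responses.} Since $\int g(t)e^{|t|}dt<\infty$, Lemma~\ref{lem:smooth}$(i)$ gives
\begin{equation}\label{eq:Nlip}
\|\mathsf N^u-\mathsf N^{u'}\|\le Ce^{3\Omega}\|u-u'\|_a.
\end{equation}
If $G$ is supported outside $\cB_a$, it commutes with $O^{\bar\theta}_+$, so $N^{\bar\theta}_{O,t}(Y)G=N^{\bar\theta}_{O,t}(YG)$. Replacing the superscript $\bar\theta$ by $\theta$ in the last expression makes its expectation in $\rho_\theta$ zero, by~\eqref{eq:null}. The estimate behind~\eqref{eq:Nlip} bounds the cost of this replacement:
$$|\Tr(\rho_\theta\mathsf N^{\bar\theta}G)|\le Ce^{3\Omega}e^{-2\mu L}\|G\|.$$
So both $T-\mathsf N_1^{\bar\theta}$ and $T-\mathsf N_2^{\bar\theta}$ satisfy $(i)$ as choices of $T[\theta]$. By~\eqref{eq:two} and~\eqref{eq:Nlip}, their distances from $(\theta_a-p_a)\id$ are at most
$$Ce^{3\Omega}\|\theta-p\|_a\qquad\text{and}\qquad C\zeta\|\theta-p\|_a+Ce^{3\Omega}\|\theta-q\|_a,$$
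respectively. Let $T[\theta]$ be the closer one. Finally, choose $\Omega=O(\log(1/\gamma))$ so that $C\zeta\le\gamma$.
\end{proof}

\subsubsection{Products of probes}

From now on $\tau\in(0,1/2)$ is a noise level, and
$$L=\big\lceil R+\mu^{-1}\ln(2/\tau)\big\rceil.$$
Terms $a,b$ are \emph{distant} if $\dist(a,b)>2L$, so that $\cB_a$ and $\cB_b$ are disjoint. Theorem~\ref{thm:probe}$(ii)$ implies
\begin{equation}\label{eq:size}
\|T[\theta]\|\le2K\|\theta-p\|_a\le4K.
\end{equation}

\begin{lemma}\label{lem:measure}
Let $T_1,\dots,T_r$, with $r\le2k$, be probes at pairwise distant terms. Suppose their constants are at most $K$, and $4k(4K)^{2k}\tau\le1$. In time $\poly(n,1/\tau)\log(1/\delta')$, measuring one copy of $\rho$ at a time, we can compute a number $\langle T_1\cdots T_r\rangle$ such that, with probability at least $1-\delta'$,
\begin{equation}\label{eq:est}
\Big|\langle T_1\cdots T_r\rangle-\sum_lw_l\Tr\big(\rho_{\theta^l}\,T_1[\theta^l]\cdots T_r[\theta^l]\big)\Big|\le\tau.
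\end{equation}
The factor at a term $a$ may also be $P_a$, with $P_a[\theta]=P_a$.
\end{lemma}
\begin{proof}
In $\Tr(\rho_{\theta^l}T_1\cdots T_r)$, replace the factors by their responses one at a time. Each step uses Theorem~\ref{thm:probe}$(i)$, with $G$ the product of the other factors. The total change is at most $2k(4K)^{2k}\tau^2\le\tau/2$. It remains to estimate $\Tr(\rho T_1\cdots T_r)$ to error $\tau/2$.

Expand the three smoothings in~\eqref{eq:T}. This writes a probe as an average over $Q$ of a four-dimensional integral of products of the unitaries $A^{\bar p}(s_1)$, $Q^{\bar q}(s_2)$ and $B^{\bar q}(s_3)$. The scalar weights are explicit, decay exponentially and have total mass at most $K$. The integrand is $\poly(K)$-Lipschitz. Restrict the variables to size $O(\log(1/\tau))$ and use a grid of mesh $\poly(\tau)$. Up to error $\tau^3$, the probe becomes a linear combination of $\poly(1/\tau)$ unitaries, with coefficients of $\ell_1$-norm at most $2K$. The product changes by at most $\tau/4$.

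For each factor, sample one of its unitaries with probability proportional to the modulus of its coefficient. Run a Hadamard test for their product, using Hamiltonian simulation~\cite{Llo}. After rescaling, this gives estimators of the real and imaginary parts that are bounded by $(2K)^r\le1/\tau$. Hoeffding's inequality finishes the proof.
\end{proof}

Our algorithms make a bounded number of such estimates, each on fresh copies. We take $\delta'$ to be $\delta$ divided by that bound, and assume from now on that~\eqref{eq:est} always holds.

When $q_b\ne p_b$, define the \emph{normalized probe} $F_b(p,q)=T_b(p,q)/(q_b-p_b)$. By~\eqref{eq:size} and Theorem~\ref{thm:probe}$(ii)$, its response satisfies
\begin{equation}\label{eq:F}
\|F_b(p,q)[\theta]\|\le\frac{2K\|\theta-p\|_b}{|q_b-p_b|},\qquad
\|F_b(p,q)[\theta]-\id\|\le\frac{\gamma\|q-p\|_b+3K\|\theta-q\|_b}{|q_b-p_b|}.
\end{equation}
A \emph{filter} $F$ is a product of normalized probes at pairwise distant terms, and $F[\theta]$ is the product of their responses. The empty product is $\id$. For filters, the error in~\eqref{eq:est} is divided by the product of the denominators $|q_b-p_b|$.

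\subsection{Approach}

Both stages work in a weighted norm in which every relevant distance is visible at many places. Partition $\mathbb Z^D$ into cubes of side $L$. A \emph{cell} is the set of terms $a$ with $x_a$ in a given cube; we ignore empty cells. A \emph{profile} is a function
\begin{equation}\label{eq:profile}
\nu(a)=\max_{\cell}\,2^{-y_\cell}e^{-\mu\dist(a,\cell)},
\end{equation}
where the integers $0\le y_\cell\le\lceil\log_2(2/\tau)\rceil$ vanish on all but $4\cdot11^Dk^3$ cells. A profile takes values in $(0,1]$ and equals $1$ outside those cells. It is described by $O(k^3\log(n/\tau))$ bits, and it satisfies
\begin{equation}\label{eq:slow}
\nu(a)\le e^{\mu\dist(a,b)}\nu(b).
\end{equation}

\begin{lemma}[Anchors]\label{lem:anchor}
For any $v^1,\dots,v^r\in\Theta$ with $r\le2k$ there is a profile $\nu$ with the following property. Whenever $\|v^i-v^j\|_\nu>\tau$, there is a set $\cS_{ij}$ of $2k$ terms, at pairwise distance more than $4L$, such that
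$$\nu(b)\,|v^i_b-v^j_b|\ge\tfrac12\|v^i-v^j\|_\nu\qquad\text{for all }b\in\cS_{ij}.$$
\end{lemma}

We call the members of $\cS_{ij}$ \emph{anchors}. A term is within distance $2L$ of at most one of them. So, given any $2k-1$ terms, some anchor in $\cS_{ij}$ is distant from all of them.

\begin{proof}
For a pair $e=\{i,j\}$ and a cell $\cell$, let $t_{e,\cell}=\max_b\exp(-\mu\dist(b,\cell))\,|v^i_b-v^j_b|$. Let $c_{e,\cell}$ be the least nonnegative integer with $t_{e,\cell}\le2^{c_{e,\cell}}\tau$. Form the complete bipartite graph with $2k\cdot11^D$ copies of each pair on one side, the cells on the other, and edge weights $c_{e,\cell}$. Apply Fact~\ref{fact:eg}.

Every copy of $e$ is unmatched or lies on a tight edge. So all copies receive the same value, namely $y_e=\max\{0,\max_\cell(c_{e,\cell}-y_\cell)\}$. Only matched cells can have $y_\cell>0$, and then $y_\cell$ is at most an edge weight. Thus~\eqref{eq:profile} defines a profile, and
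$$\|v^i-v^j\|_\nu=\max_\cell\,2^{-y_\cell}t_{e,\cell}\le2^{y_e}\tau.$$

Suppose the left side exceeds $\tau$. Then $y_e\ge1$, so every copy of $e$ is matched. For each of the cells $\cell$ matched to them, $c_{e,\cell}=y_e+y_\cell\ge1$, and hence $t_{e,\cell}>2^{y_e+y_\cell-1}\tau$. Let $b_\cell$ attain the maximum in $t_{e,\cell}$. Then
$$\nu(b_\cell)|v^i_{b_\cell}-v^j_{b_\cell}|\ge2^{-y_\cell}t_{e,\cell}>2^{y_e-1}\tau\ge\tfrac12\|v^i-v^j\|_\nu.$$
Also $t_{e,\cell}>\tau$ forces $\dist(b_\cell,\cell)\le L$. At most $11^D$ cells lie within distance $5L$ of a given term. So we can greedily select $2k$ of the terms $b_\cell$ at pairwise distance more than $4L$.
\end{proof}

\subsection{List learning}

Given a target error $\alpha\in(0,1/2)$, this stage uses the parameters
\begin{equation}\label{eq:params}
\begin{gathered}
\gamma=\frac1{300k},\qquad K=K(\gamma),\qquad M=900kK,\qquad\kappa=M^{-k^2-1},\\
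\eta_{\min}=(\alpha/6)^k,\qquad\sigma=\kappa\,\eta_{\min},\qquad\tau=\sigma^{k+1}.
\end{gathered}
\end{equation}
They satisfy the hypothesis of Lemma~\ref{lem:measure}.

\begin{theorem}\label{thm:list}
With $(n/\alpha)^{\poly(k)}$ estimates and as much classical time, we can produce a list of tuples $(\nu,p^1,\dots,p^k)$, each with $\nu$ a profile and $p^i\in\Theta$. One tuple in the list satisfies $w_i\|\theta^i-p^i\|_\nu\le\alpha$ for every $i$.
\end{theorem}

We run the following algorithm on every advice string of length $\poly(k)\log(n/\alpha)$. We discard a run if its advice is malformed or a step is undefined.

\begin{tcolorbox}[colback=gray!10,colframe=black,boxrule=0.5pt]
\textbf{Algorithm 1: List learning, one run}

\smallskip
\textbf{Advice:} a profile $\nu$; anchor sets $\cS_{ij}$; a sequence of instructions; and values $\vartheta^j_b\in[-1,1]$ for $j\in[k]$ and $b\in U$. Here $U$ is the set of terms within distance $\mu^{-1}\ln(1/\kappa)$ of an anchor.

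\smallskip
Set $p^j=0$ and $\eta_j=1$ for all $j$. Execute the instructions, then output $(\nu,p^1,\dots,p^k)$.

\smallskip
$\mathsf{Copy}(i,j)$: set $p^j\leftarrow p^i$ and $\eta_j\leftarrow\eta_j/2$.

\smallskip
$\mathsf{Refine}(i,J)$, for $J\subseteq[k]\setminus\{i\}$: let $\check p^j$ be $p^j$ overwritten on $U$ by $\vartheta^j$. For each term $a$:
\begin{enumerate}
\item Choose $b_j\in\cS_{ij}$ for $j\in J$, so that these terms and $a$ are pairwise distant. Put $F=\prod_{j\in J}F_{b_j}(\check p^j,\check p^i)$.
\item Put $h=\eta_i/\nu(a)$. Let $\cN_a$ be the set of $u\in\Theta$ such that, for all $b$,
$$u_b-p^i_b\in(h/M)\mathbb Z,\qquad|u_b-p^i_b|\le he^{\mu\dist(a,b)},$$
and $u_b=p^i_b$ whenever $e^{\mu\dist(a,b)}>M$.
\item Let $u^{(a)}$ minimize $\max_{q\in\cN_a}|\langle T_a(u,q)\,F\rangle|$ over $u\in\cN_a$.
\end{enumerate}
Then set $p^i_a\leftarrow u^{(a)}_a$ for all $a$ simultaneously, and $\eta_i\leftarrow\eta_i/2$.
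\end{tcolorbox}

\subsubsection{Correctness}

We describe the correct advice. Take $\nu$ and $\cS_{ij}$ from Lemma~\ref{lem:anchor}, applied to $\theta^1,\dots,\theta^k$. Take $\vartheta^j_b$ within $\tau$ of $\theta^j_b$. Define
$$d_{lj}=\|\theta^l-\theta^j\|_\nu,\qquad\bar d_{lj}=d_{lj}+\eta_j\le3,\qquad S_l=w_l\prod_{j=1}^k\bar d_{lj}.$$
We maintain the invariant
\begin{equation}\label{eq:inv}
\|\theta^j-p^j\|_\nu\le\eta_j\quad\text{and}\quad\eta_j\ge\eta_{\min}\qquad\text{for all }j,
\end{equation}
which holds at the start. The next instruction is given by the first of these rules that applies.

\begin{enumerate}
\item If $\eta_j\ge2(\eta_i+d_{ij})$ for some $i\ne j$, use $\mathsf{Copy}(i,j)$. This preserves~\eqref{eq:inv}, by the triangle inequality and because $\eta_j/2\ge\eta_i$.
\item If $S_l\le(\alpha/2)^k$ for all $l$, stop.
\item Let $i$ maximize $S_i$, and write $\eta=\eta_i$. One of the $k$ intervals $[M^{-t}\eta,M^{1-t}\eta)$, $t\in[k]$, contains no $d_{ij}$. So there is $\lambda\in[M^{1-k},1]$ such that every $j$ is either \emph{near}, with $d_{ij}<\lambda\eta/M$, or \emph{far}, with $d_{ij}\ge\lambda\eta$. Use $\mathsf{Refine}(i,J)$, where $J$ is the set of far indices.
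\end{enumerate}

Consider an application of rule 3. Since $(\alpha/2)^k<S_i\le3^{k-1}w_i\eta$, both $w_i$ and $\eta/2$ are at least $\eta_{\min}$. We first show that the filter keeps the near components and suppresses the far ones.

\begin{claim}\label{claim:filter}
The filter in step 1 is well defined, and its denominators have modulus at least $\sigma$. Moreover,
\begin{enumerate}[$(i)$]
\item $\|F[\theta^l]-\id\|\le1/20$ for every near $l$;
\item $w_l\,\bar d_{li}\,\|F[\theta^l]\|\le w_i\eta/M$ for every far $l$.
\end{enumerate}
\end{claim}
\begin{proof}
Let $b$ be any anchor. On $U$, the vector $\check p^j$ has error at most $\tau\le\kappa\eta_j$. At a term $b'\notin U$, \eqref{eq:slow} gives $\nu(b)e^{-2\mu\dist(b,b')}\le\kappa\nu(b')$. Hence, for every $j$,
\begin{equation}\label{eq:patch}
\nu(b)\|\theta^j-\check p^j\|_b\le\kappa\eta_j.
\end{equation}

Let $j$ be far. Then $d_{ij}\ge M^{1-k}\eta_{\min}\ge3\sigma>\tau$. So $\cS_{ij}$ exists, and the anchors in step 1 can be chosen one after another. Since rule 1 does not apply, $\eta_j<2(\eta+d_{ij})\le4d_{ij}/\lambda$. It follows that
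$$\bar d_{ij}\le5d_{ij}/\lambda,\qquad\kappa\eta_j\le d_{ij}/M,\qquad\kappa\eta\le d_{ij}/M.$$
Write $b=b_j$. By Lemma~\ref{lem:anchor}, \eqref{eq:compare} and~\eqref{eq:patch},
$$\nu(b)|\check p^i_b-\check p^j_b|\ge d_{ij}/3\ge\sigma,\qquad\nu(b)\|\check p^i-\check p^j\|_b\le2d_{ij}.$$
This bounds the denominators. Let $F_j$ be the factor of $F$ at $b_j$. We now apply~\eqref{eq:F}, multiplying numerators and denominators by $\nu(b)$.

$(i)$ If $l$ is near, then $\nu(b)\|\theta^l-\check p^i\|_b\le d_{li}+\kappa\eta\le2d_{ij}/M$. So
$$\|F_j[\theta^l]-\id\|\le6\gamma+18K/M=1/(25k).$$
The product of the factors is within $e^{1/25}-1\le1/20$ of $\id$.

$(ii)$ For every $l$,
$$\|F_j[\theta^l]\|\le\frac{6K(d_{lj}+\kappa\eta_j)}{d_{ij}}\le M^k\,\frac{d_{lj}+\kappa\eta_j}{\bar d_{ij}}.$$
The last numerator is at most $\bar d_{lj}$, and it equals $\kappa\bar d_{lj}$ when $j=l$. Now let $l$ be far, so that the factor $j=l$ is present. For near $j$ we have $d_{lj}\ge d_{li}-d_{ij}\ge d_{ij}$, and so $\bar d_{lj}/\bar d_{ij}\ge1$. We may therefore include the near indices in the product:
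$$w_l\bar d_{li}\|F[\theta^l]\|\le\kappa M^{k^2}w_l\bar d_{li}\prod_{j\ne i}\frac{\bar d_{lj}}{\bar d_{ij}}=\frac{w_i\eta}M\cdot\frac{S_l}{S_i}\le\frac{w_i\eta}M.\qedhere$$
\end{proof}

\begin{claim}\label{claim:halve}
For every term $a$ we have $\nu(a)|u^{(a)}_a-\theta^i_a|\le\eta/2$.
\end{claim}
\begin{proof}
By~\eqref{eq:inv} and~\eqref{eq:slow}, $|\theta^i_b-p^i_b|\le he^{\mu\dist(a,b)}$ for all $b$. On the coordinates that may vary in $\cN_a$, round $\theta^i$ toward $p^i$. This gives $u^*\in\cN_a$ with $\|\theta^i-u^*\|_a\le h/M$. Every $u\in\cN_a$ has $\|\theta^i-u\|_a\le2h$.

Fix $u,q\in\cN_a$ and write $T=T_a(u,q)$. For far $l$, \eqref{eq:size} gives $\|T[\theta^l]\|\le2K(d_{li}+2\eta)/\nu(a)\le4K\bar d_{li}/\nu(a)$. By Claim~\ref{claim:filter}$(ii)$, the far components contribute at most $4kKw_ih/M\le w_ih/100$ to $\langle TF\rangle$. The estimation error is at most $\tau/\sigma^{k-1}=\sigma^2\le w_ih/100$. Let $w_*\ge w_i$ be the total weight of the near components. Then $\langle TF\rangle/w_*$ is within $h/50$ of a convex combination of the numbers
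$$\Tr\big(\rho_{\theta^l}T[\theta^l]F[\theta^l]\big),\qquad l\text{ near}.$$
For near $l$ we have $\|\theta^l-\theta^i\|_a\le h/M$. Hence $\|\theta^l-u^*\|_a\le2h/M$ and $\|\theta^l-u\|_a\le3h$.

If $u=u^*$, then $\|T[\theta^l]\|\le4Kh/M\le h/200$ for near $l$. So $|\langle TF\rangle|/w_*\le h/20$ for every $q$.

Suppose instead that $x=\theta^i_a-u_a$ has $|x|>h/2$, and take $q=u^*$. For near $l$, Theorem~\ref{thm:probe}$(ii)$ gives
$$\|T[\theta^l]-x\id\|\le3\gamma h+2Kh/M+h/M\le h/50.$$
With Claim~\ref{claim:filter}$(i)$ this yields $\|T[\theta^l]F[\theta^l]-x\id\|\le|x|/20+h/40$. Thus $|\langle TF\rangle|/w_*\ge2h/5$, and $u$ is not the minimizer.
\end{proof}

So rule 3 also preserves~\eqref{eq:inv}. Each instruction halves some $\eta_j$, so we stop after at most $k\log_2(1/\eta_{\min})$ instructions. At that point rule 1 does not apply, so $\bar d_{ij}\ge\eta_i/2$ for all $i,j$. Hence
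$$(w_i\eta_i/2)^k\le w_i(\eta_i/2)^k\le S_i\le(\alpha/2)^k,$$
which gives $w_i\|\theta^i-p^i\|_\nu\le\alpha$.

\subsubsection{Complexity}

We have $\log(1/\tau)=\poly(k)\log(1/\alpha)$. The profile and the anchors take $O(k^3\log(n/\tau))$ bits. The radius that defines $U$ is $O(k^2\log2k)$, independently of $n$ and $\alpha$. So $|U|\le\poly(k)$, and the values $\vartheta^j_b$ take $\poly(k)\log(1/\tau)$ bits. There are $O(k^2\log(1/\alpha))$ instructions of $O(k)$ bits each. The advice therefore has length $\poly(k)\log(n/\alpha)$.

In $\cN_a$, only $O(\log^DM)$ coordinates vary, and each takes at most $2M^2+1$ values. So $|\cN_a|\le2^{\poly(k)}$, and a run uses at most $2^{\poly(k)}n\log(n/\alpha)$ estimates. This proves Theorem~\ref{thm:list}.

\subsection{Selection}

We now fix the parameters for Theorem~\ref{thm:main}:
$$\gamma'=\frac\eps{400k^2},\qquad K'=K(\gamma'),\qquad M'=\frac{3K'}{\gamma'},\qquad\Gamma=2(M')^{4k^3},\qquad\alpha=\frac\eps{48k^2\Gamma}.$$
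The noise level $\tau$ is given by~\eqref{eq:params}. Since $\tau\le\alpha$, Lemma~\ref{lem:measure} also applies to probes of accuracy $\gamma'$, which are the ones used in this stage.

Extend each tuple from Theorem~\ref{thm:list} by every probability vector $\widehat w$ whose entries are multiples of $1/\lceil1/\alpha\rceil$. A \emph{candidate} is a resulting pair $(\nu,\widehat\pi)$, where $\widehat\pi$ puts mass $\widehat w_i$ on $p^i$. Some $\widehat w$ has $|\widehat w_i-w_i|\le\alpha$ for all $i$. So there is a candidate, which we call \emph{good}, with
\begin{equation}\label{eq:good}
\W_\nu(\pi,\widehat\pi)\le2k\alpha.
\end{equation}

\paragraph{Comparing two candidates.} Let $(\nu,\widehat\pi)$ and $(\nu',\widehat\pi')$ be candidates, and list their points as $v^1,\dots,v^{2k}$. Put $\nu_0=\min\{\nu,\nu'\}$. Apply Lemma~\ref{lem:anchor} to the coordinatewise products $\nu_0v^j$, and call the resulting profile $\nu_1$. This takes polynomial time, since it amounts to finding a maximum-weight matching. Put $\bar\nu=\nu_0\nu_1$. Both factors satisfy~\eqref{eq:slow}, so $\bar\nu$ satisfies~\eqref{eq:compare}. The lemma supplies anchors for the $v^j$ in the norm $\|\cdot\|_{\bar\nu}$.

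There are fewer than $2k^2$ distances $\|v^i-v^j\|_{\bar\nu}$. So for some $\lambda\in[(M')^{1-2k^2},1]$, none of them lies in $[\lambda/M',\lambda)$. The points then split into \emph{groups} of diameter less than $\lambda/M'$, at mutual distance at least $\lambda>\tau$. For a group $\cG$, fix $i\in\cG$, choose pairwise distant anchors $b_j\in\cS_{ij}$ for $j\notin\cG$, and put
$$F_\cG=\prod_{j\notin\cG}F_{b_j}(v^j,v^i).$$

\begin{claim}\label{claim:group}
For all $\theta\in\Theta$ and $l\in[2k]$,
$$\big\|F_\cG[\theta]-\mathbf 1[l\in\cG]\,\id\big\|\le\frac\eps{16k}+\Gamma\,\|\theta-v^l\|_{\bar\nu}.$$
\end{claim}
\begin{proof}
Write $t=\|\theta-v^l\|_{\bar\nu}$, and note that $2(M'/\lambda)^{2k}\le\Gamma$. The denominators have modulus at least $\lambda/2$. So each factor of $F_\cG[\theta]$ has norm at most $8K'/\lambda\le M'/\lambda$.

If $l\notin\cG$, then by~\eqref{eq:F} and~\eqref{eq:compare} the factor $j=l$ has norm at most $4K't/\lambda$. The product has norm at most $\Gamma t$.

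If $l\in\cG$ and $t>\lambda/M'$, the left side is at most $2(M'/\lambda)^{2k-1}\le\Gamma t$.

If $l\in\cG$ and $t\le\lambda/M'$, then $\|\theta-v^i\|_{\bar\nu}\le2\lambda/M'$. By~\eqref{eq:F}, each factor is within $2\gamma'+12K'/M'=6\gamma'$ of $\id$. The product is within $24k\gamma'\le\eps/(16k)$ of $\id$.
\end{proof}

\paragraph{Putting everything together.}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
For every unordered pair of candidates and each of its groups $\cG$, obtain one estimate $\langle F_\cG\rangle$. A candidate $(\nu,\widehat\pi)$ \emph{survives} if
$$|\langle F_\cG\rangle-\widehat\pi(\cG)|\le\eps/(8k)$$
in every comparison that involves it. Output the distribution of any survivor.

The good candidate survives. Indeed, $\langle F_\cG\rangle$ is within $(2/\lambda)^{2k}\tau\le\Gamma\tau$ of $\E_{\theta\sim\pi}\Tr(\rho_\theta F_\cG[\theta])$. Average Claim~\ref{claim:group} over the coupling in~\eqref{eq:good}, using $\bar\nu\le\nu$. This gives
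$$|\langle F_\cG\rangle-\widehat\pi(\cG)|\le\frac\eps{16k}+\Gamma(2k\alpha+\tau)\le\frac\eps{8k}.$$

Let $(\nu',\widehat\pi')$ be any survivor, and consider its comparison with the good candidate $(\nu,\widehat\pi)$. On each of the at most $2k$ groups, the two masses differ by at most $\eps/(4k)$. So $\widehat\pi$ and $\widehat\pi'$ can be coupled to lie in the same group except with probability $\eps/4$. As $\Theta$ has diameter at most $2$,
$$\W_{\bar\nu}(\pi,\widehat\pi')\le2k\alpha+\frac1{M'}+\frac\eps2\le\eps.$$
Let $Z=\{a:\bar\nu(a)<1\}$. Then $\W_{\setminus Z}\le\W_{\bar\nu}$, and $Z$ is contained in $O(k^3)$ cells.

Finally, $\log(1/\alpha)$, $\log(1/\tau)$ and $L$ are all at most $\poly(k)\log(1/\eps)$. So $|Z|=O(k^3L^D)$ has the stated size. The number of estimates is $(n/\eps)^{\poly(k)}$, and Lemma~\ref{lem:measure} gives the running time.
\end{proof}

\section{Utility of filters}

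For a separated mixture, the output of Theorem~\ref{thm:main} is accurate enough to build nearly exact filters. These give access to one component at a time, as if the copies were labeled. We do not know where the exceptional set is, so we build many filters and take a median.

\begin{proof}[Proof of Theorem~\ref{thm:sep}]
\emph{Reduction to one component.} For $k=1$, Algorithm~1 needs no advice. We have $\nu\equiv1$, there are no anchors, and every instruction is $\mathsf{Refine}(1,\emptyset)$. With $\alpha=\eps$, it learns $\theta$ to $\ell_\infty$-error $\eps$. Its analysis only requires estimates of $\Tr(\rho_\theta X[\theta])$, for single probes $X$ of accuracy $1/300$, to some error $\tau_1=\Theta(\eps^2)$ with $\tau_1\le\eps$.

So it suffices to estimate $w_i$ and $\Tr(\rho_{\theta^i}X[\theta^i])$ to error $\tau_1$, where $X$ is either such a probe at a term $a$ or $P_a$ itself. In both cases $\|X[\theta]\|=O(1)$.

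\emph{Coarse estimates.} For a small enough constant $c_0>0$, set
$$\gamma=\frac{c_0\tau_1\Delta}k,\qquad K=K(\gamma),\qquad\eps_1=\frac{c_0\tau_1w_{\min}}k\Big(\frac\Delta{8K}\Big)^k.$$
Run Theorem~\ref{thm:main} with error $\eps_1^2$, and keep its values of $\tau$ and $L$. Since $\tau\le\eps_1^2$, Lemma~\ref{lem:measure} applies to probes of accuracy $\gamma$. We take $s=Ck^4L^D$ with $C$ large, which has the stated order.

Since $s>|Z|$, any two components differ by at least $\Delta>4\eps_1$ at some term outside $Z$. By Markov's inequality, the optimal coupling moves all but $\eps_1<w_{\min}$ of the mass by at most $\eps_1$. So each $\theta^i$ has an output point within $\eps_1$ outside $Z$, and no output point serves two components. There are only $k$ output points. After relabeling,
$$\max_{a\notin Z}|\theta^i_a-p^i_a|\le\eps_1,\qquad|w_i-\widehat w_i|\le\eps_1.$$

\emph{Many filters.} Call a term \emph{clean} if its distance from $Z$ exceeds $L$. At a clean term $b$ we have $\|\theta^l-p^l\|_b\le\max\{\eps_1,2e^{-2\mu L}\}=\eps_1$ for every $l$. The other terms lie in at most $r=O(k^3)$ cells, and the bound $r$ is known.

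Fix $i$ and $a$. For $t\in[2r+1]$ and $j\ne i$, greedily choose terms $b=b_{t,j}$ with $|p^i_b-p^j_b|\ge\Delta/2$, so that all of these terms and $a$ are pairwise distant. This is possible because each $j$ has at least $s-|Z|$ eligible terms, and each choice excludes $O(L^D)$ terms. Put
$$F_t=\prod_{j\ne i}F_{b_{t,j}}(p^j,p^i).$$
A cell contains at most one chosen term. So for at least $r+1$ values of $t$, all the terms $b_{t,j}$ are clean.

Fix such a $t$. By~\eqref{eq:F}, each factor of $F_t[\theta^i]$ is within $(4\gamma+6K\eps_1)/\Delta=O(c_0\tau_1/k)$ of $\id$. For $l\ne i$, the factor $j=l$ of $F_t[\theta^l]$ has norm at most $4K\eps_1/\Delta$, and the others have norm at most $8K/\Delta$. Therefore
$$\|F_t[\theta^i]-\id\|=O(c_0\tau_1),\qquad\|F_t[\theta^l]\|\le c_0\tau_1w_{\min}\quad(l\ne i).$$
The estimation error of $\langle XF_t\rangle$ is at most $(2/\Delta)^k\tau\le c_0\tau_1w_{\min}$. Altogether,
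$$\langle XF_t\rangle/\widehat w_i=\Tr\big(\rho_{\theta^i}X[\theta^i]\big)+O(c_0\tau_1).$$
Take the medians over $t$ of the real and imaginary parts. For small enough $c_0$ the result has error at most $\tau_1$. The running time follows from $\log(1/\eps_1)=\poly(k)\log(1/(\eps\Delta w_{\min}))$.
\end{proof}

\section{Applications}\label{sec:app}

\subsection{Tomography in trace distance}

\begin{corollary}
Fix $k$, let $\eps,\Delta,w_{\min}\ge1/\poly(n)$, and let $n$ be large enough. In each of the following cases, a polynomial-time algorithm outputs, with high probability, a $k$-mixture $\widehat\rho$ with $\|\widehat\rho-\rho\|_1\le\eps$.
\begin{enumerate}[$(i)$]
\item The weights are at least $w_{\min}$, and the mixture is $(\Delta,s)$-separated for a large enough $s=O(\log^Dn)$.
\item The weights are at least $w_{\min}$, and each $\theta^i$ is an arbitrary vector in $[-1+4\Delta,1-4\Delta]^\cT$ plus independent uniform noise from $[-4\Delta,4\Delta]$ in each coordinate.
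\item $\Lambda$ is a cube, and every $\theta^i$ is translation invariant.
\end{enumerate}
In cases $(i)$ and $(ii)$, each component is also learned to error $\eps$ in trace norm.
\end{corollary}
\begin{proof}
$(i)$ Apply Theorem~\ref{thm:sep} with error $\eps/(\beta m+k)$, and use Fact~\ref{fact:lip}.

$(ii)$ For a given pair $i\ne j$, the events $|\theta^i_a-\theta^j_a|\ge\Delta$ are independent and have probability at least $3/4$. By Hoeffding's inequality, the mixture is $(\Delta,m/2)$-separated except with probability $k^2e^{-m/8}$. Now apply $(i)$.

$(iii)$ Apply Theorem~\ref{thm:main} with error $\eps/(\beta m)$. Each translation class of terms has $\Omega(n)$ members, which is more than $2|Z|$. Replace each output point $p$ by the vector $p'$ whose value on each class is the median of $p$ on that class. Every translation-invariant $\theta$ satisfies $\|\theta-p'\|_\infty\le\max_{a\notin Z}|\theta_a-p_a|$. Average Fact~\ref{fact:lip} over the optimal coupling.
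\end{proof}

\subsection{Lower bound}\label{sec:lower}

The standard moment-matching construction (cf.~\cite{MV,RSS}) shows that an exceptional set is necessary, and that the exponent must grow with $k$. It uses only product states.

\begin{lemma}\label{lem:lower}
Let $\beta=1$, $s\le n$ and $\Delta\le1/(4k)$. There are two $k$-mixtures $\rho,\rho'$, with all weights at least $4^{-k}$, and a set of $s$ terms on each of which any two of the $2k$ components differ by at least $\Delta$. They satisfy $\|\rho-\rho'\|_1\le(s\Delta)^{2k-1}$, and $\rho=\rho'$ if $s\le2k-2$.
\end{lemma}
\begin{proof}
Let $\sigma_z$ be the diagonal Pauli matrix. For $x\in[0,1/2]$, let $\omega(x)$ be $((\id-x\sigma_z)/2)^{\otimes s}$, tensored with maximally mixed qubits. It is the Gibbs state with coefficient $\operatorname{artanh}x$ on $s$ one-qubit terms, and $\operatorname{artanh}$ has derivative at least $1$. Give $\omega(j\Delta)$ weight $\binom{2k-1}j4^{1-k}$, for $0\le j\le2k-1$. Let $\rho$ use the even $j$ and $\rho'$ the odd $j$.

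Up to sign, $\rho-\rho'$ is $4^{1-k}$ times the finite difference of $\omega$ of order $2k-1$ and step $\Delta$. The derivative of $\omega$ of that order has trace norm at most $s^{2k-1}$, and it vanishes if $s<2k-1$.
\end{proof}

Let $\eps\le1/(12k)$, and suppose an algorithm achieves the guarantee of Theorem~\ref{thm:main} with $\delta=1/3$ and $|Z|\le z$, where $2z+1\le n$. Take $\Delta=3\eps$ and $s=2z+1$. No output is valid for both mixtures, since two exceptional sets cannot cover all $s$ terms. So the algorithm distinguishes $\rho$ from $\rho'$. This is impossible if $z\le k-2$, and otherwise it needs $\Omega\big((3(2z+1)\eps)^{-(2k-1)}\big)$ copies.

\end{document}
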